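# A Shapley–Folkman–Starr Bound for Exact Nash Equilibria in a Class of Games with Shared Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** An equilibrium problem with equilibrium constraints (EPEC) may have no global Nash equilibrium in pure strategies. We ask how much randomization is needed when $N$ players with compact convex strategy sets share a P-matrix linear complementarity problem of size $m$. Suppose each cost is strongly convex in the player's own variable for each linear piece of the lower level response. We prove that in every mixed global equilibrium the sum of the players' normalized variances is bounded in terms of $m$ alone. If the costs are also affine in the lower level variable, with coefficients affine in the player's own variable, then Fischer–Burmeister smoothing selects equilibria for which this sum is at most $(2\ln 2)m$. No bound below $m$ is possible. For unconstrained linear-quadratic problems satisfying a nonsingularity condition, one randomizing player of each type suffices. Finally, we replicate the players of a problem with compact strategy sets and continuously differentiable costs. The selected equilibria then accumulate only at pure stationary points with a common lower level Jacobian, and they can approach every isolated set of such points that has nonzero index.

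**keywords:** Equilibrium problem with equilibrium constraints, P-matrix linear complementarity problem, smoothing, mixed strategy, global Nash equilibrium, stationary Nash equilibrium.

## 1 Introduction

In a multi-leader-follower game, several leaders act simultaneously and anticipate the equilibrium reached by their followers. The resulting model is an equilibrium problem with equilibrium constraints (EPEC). Even a unique lower level response has kinks, so the leaders' problems are nonconvex and a global Nash equilibrium in pure strategies may not exist [19]. The usual existence theorems assume convexity of the reduced costs [10] or a potential structure [14]. Mixed equilibria have been computed for games in which each leader has its own followers [3].

For this reason, much of the literature turns to stationary equilibria [13]. Hu and Fukushima [12], building on [4], consider players who share a P-matrix linear complementarity problem and smooth its solution map. They prove that limits of pure global equilibria of the smoothed games are global equilibria. Under a condition on the Jacobians, they prove a similar result for stationary equilibria; see also [11]. Two questions remain. What can be said about global equilibria when pure ones do not exist? And what does a stationary equilibrium, at which a player may sit at a local maximum, have to do with optimal behavior?

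For competitive economies, Starr [21] showed that the total effect of nonconvexity is controlled by the number of goods, whatever the number of agents. Related results for games give approximate pure equilibria when each player's influence on the others is small [2, 15]. Novshek and Sonnenschein [18] construct Cournot equilibria with small firms in which a vanishing fraction of the firms randomize.

In this paper, we prove a bound of Starr's type for exact equilibria, with no assumption that the players are small. Let $m$ be the number of shared complementarity conditions, and assume the piecewise strong convexity condition (A) of Section 4. Let $R_\nu$ be half the largest jump of player $\nu$'s marginal cost, divided by the modulus of strong convexity. For costs of the form $f_\nu(x)+(c^\nu+C_\nu x^\nu)^Ty$ and compact convex strategy sets, the smoothing of [12] always selects a mixed global equilibrium with

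$$\sum_{\nu=1}^N \frac{\operatorname{Var}(x^\nu)}{R_\nu^2}\le (2\ln 2)\,m<1.39\,m .$$

The right-hand side does not depend on the number of players, their dimensions or the conditioning of the lower level problem. It cannot be replaced by anything smaller than $m$.

Three further results complete this one. Under (A) alone, every equilibrium satisfies the same inequality with $m^24^{m-1}$ on the right, and the rate $4^m$ is attained. In nonsingular unconstrained linear-quadratic problems, all but one player of each type can use a pure strategy. Lastly, stationarity with a common Jacobian is necessary for a point to be a limit of selected global equilibria as the players are replicated. For isolated stationary points of nonzero index it is also sufficient.

The main proof reads the Jacobian of the smoothed response as a lottery over the $2^m$ complementary bases. A player with a strongly convex cost randomizes only to the extent that its action changes this lottery, and independent players must share its $m$ bits of entropy. The two ingredients are known. The determinantal formula for the Jacobian appears, for quadratic programs, in [20, Lemma 4.5]. Bounds on the total influence of independent players appear in [1, 8], and in information-theoretic form in [22]. To our knowledge, the resulting bounds on equilibrium randomization are new.

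Section 2 collects the tools. Section 3 describes the problem and its smoothing. Section 4 proves the bounds, and Section 5 relates global equilibria to stationary ones. Section 6 gives examples, and Section 7 concludes.

Notations: Norms are Euclidean, and $\operatorname{Var}(\xi)=E\|\xi-E\xi\|^2$. The Borel probability measures on a compact set $Z$ form the space $\mathcal P(Z)$, with the weak topology. For probability vectors $P$ and $Q$, we write $\operatorname{tv}(P,Q)=\frac12\sum_\alpha|P_\alpha-Q_\alpha|$ and $\operatorname{Ent}(P)=-\sum_\alpha P_\alpha\ln P_\alpha$. The empty determinant equals 1.

## 2 Preliminaries

### 2.1 Global Nash Equilibria in Mixed Strategies

Let player $\nu=1,\dots,N$ have a strategy set $X^\nu\subseteq\mathbb R^{n_\nu}$ and a continuous cost $\Theta_\nu$ on $X=\prod_\nu X^\nu$. A *profile* $\pi$ is a product of compactly supported probability measures $\pi_\nu$ on the sets $X^\nu$. We let $x=(x^\nu,x^{-\nu})$ be a random vector with law $\pi$. When a player is under discussion, $E_a$ denotes the expectation with that player's action fixed at $a$.

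A *best response* of player $\nu$ is a minimizer of $a\mapsto E_a\Theta_\nu(x)$ over $X^\nu$. The profile $\pi$ is a *global Nash equilibrium* if, for each $\nu$, every point in the support of $\pi_\nu$ is a best response. A player is *pure* if $\pi_\nu$ is a point mass.

**Proposition 2.1.** [9] *If the sets $X^\nu$ are nonempty and compact, a global Nash equilibrium exists.*

### 2.2 Influence of Independent Variables

The following inequalities are standard.

**Proposition 2.2.** *Let $x^1,\dots,x^N$ be independent.*

(a) *If $Z$ is a bounded real random variable, then $\sum_\nu\operatorname{Var}(E[Z\mid x^\nu])\le\operatorname{Var}(Z)$.*

(b) *Let $A$ take finitely many values, with law $P$ and conditional law $P_\nu(a)$ given $x^\nu=a$. Then*
$$\sum_\nu E\operatorname{tv}(P_\nu(x^\nu),P)^2\le\tfrac12\operatorname{Ent}(P).$$

*Proof.* Part (a) is Bessel's inequality, since centered functions of different $x^\nu$ are orthogonal. In (b), Pinsker's inequality [6] bounds the $\nu$th term by $\frac12I(x^\nu;A)$, where $I$ is mutual information. Independence and the chain rule give
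$$\sum_\nu I(x^\nu;A)\le\sum_\nu I(x^\nu;A\mid x^1,\dots,x^{\nu-1})=I(x;A)\le\operatorname{Ent}(P).\qquad\square$$

### 2.3 Fixed Point Index

Let $C$ be a nonempty compact convex metrizable subset of a locally convex space, and let $W\subseteq C$ be relatively open. A correspondence $F$ from $C$ to itself is *admissible* if it has a closed graph, nonempty convex values and no fixed point on the relative boundary $\partial W$.

**Proposition 2.3.** [16] *Admissible correspondences have an integer index $\operatorname{ind}(F,W)$ with the following properties.*

(a) *We have $\operatorname{ind}(F,C)=1$. The index is additive over finitely many disjoint open subsets of $W$ that cover the fixed points in $W$. If it is nonzero, $W$ contains a fixed point.*

(b) *The index is constant along a homotopy of admissible correspondences that has a closed graph.*

(c) *Let $C'$ be another such set, and let $f:C\to C'$ and $e:C'\to C$ be continuous. If $e\circ f$ is admissible, then $\operatorname{ind}(e\circ f,W)=\operatorname{ind}(f\circ e,e^{-1}(W))$.*

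## 3 The Shared Complementarity Problem and Its Smoothing

We consider the EPEC of [12], in which player $\nu$ solves

$$\begin{aligned}&\underset{x^\nu,\,y}{\text{minimize}}&&\theta_\nu(x^\nu,x^{-\nu},y)\\&\text{subject to}&&x^\nu\in X^\nu,\quad y\ge0,\quad w=My+s(x)\ge0,\quad y^Tw=0,\end{aligned}\tag{1}$$

where $s(x)=q+\sum_\nu K_\nu x^\nu$. Here $M\in\mathbb R^{m\times m}$ is a P-matrix, meaning that its principal minors are positive, and each $\theta_\nu$ is continuously differentiable. The sets $X^\nu$ are nonempty, convex and, unless stated otherwise, compact.

For each $s\in\mathbb R^m$, the complementarity problem has a unique solution $Y(s)$ [5]. Put $y(x)=Y(s(x))$ and $w(x)=My(x)+s(x)$. Then (1) is the game $\mathcal G$ with costs $\Theta_\nu(x)=\theta_\nu(x,y(x))$. When the players randomize, the lower level responds to the realized $x$.

We call a subset $\alpha\subseteq\{1,\dots,m\}$ a *regime*. Let $V_\alpha$ be the $m\times m$ matrix with $\alpha\alpha$ block $-(M_{\alpha\alpha})^{-1}$ and zeros elsewhere. Then $Y(s)=V_\alpha s$ on the simplicial cone generated by the columns of $-M$ indexed by $\alpha$ and the unit vectors indexed by its complement.

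These cones cover $\mathbb R^m$. Let $\tau$ be the number of hyperplanes spanned by their facets. Each facet belongs to two regimes, so $\tau\le m2^{m-1}$; if $M$ is diagonal, then $\tau=m$. The regimes whose cones contain $s(x)$ form the set

$$\mathcal A(x)=\{\alpha:\ \{i:y_i(x)>0\}\subseteq\alpha\subseteq\{i:w_i(x)=0\}\}.$$

For a probability vector $P$ on regimes, put $V(P)=\sum_\alpha P_\alpha V_\alpha$.

Fischer–Burmeister smoothing with parameter $\mu>0$ replaces complementarity by

$$y>0,\qquad w=My+s>0,\qquad y_iw_i=\mu^2\quad(i=1,\dots,m).\tag{2}$$

**Proposition 3.1.** [4, 12] *System (2) has a unique solution $Y_\mu(s)$, which is continuously differentiable in $s$. The map $Y_0=Y$ is Lipschitz continuous. There is a constant $\kappa$ such that $\|Y_\mu(s)-Y_{\mu'}(s)\|\le\kappa|\mu-\mu'|$ for all $s$ and all $\mu,\mu'\ge0$.*

Define $y_\mu(x)$, $w_\mu(x)$ and the smoothed game $\mathcal G_\mu$ by using $Y_\mu$ in place of $Y$.

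**Lemma 3.2.** *Let $D$ be the diagonal matrix with entries $D_i=w_{\mu,i}(x)/y_{\mu,i}(x)$, and put*
$$p^\mu_\alpha(x)=\frac{\det M_{\alpha\alpha}\prod_{i\notin\alpha}D_i}{\det(M+D)}.$$

(a) *The vector $p^\mu(x)$ is a probability vector, and the Jacobian of $Y_\mu$ at $s(x)$ is $V^\mu(x):=V(p^\mu(x))$.*

(b) *There is a constant $\Gamma$, depending only on $M$, such that*
$$\sum_{\alpha\not\ni i}p^\mu_\alpha(x)\le\frac{\Gamma\mu^2}{y_{\mu,i}(x)^2},\qquad\sum_{\alpha\ni i}p^\mu_\alpha(x)\le\frac{\Gamma\mu^2}{w_{\mu,i}(x)^2}.$$

(c) *If $\alpha\notin\mathcal A(x^*)$, then $p^\mu_\alpha(x)\to0$ as $(x,\mu)\to(x^*,0)$.*

*Proof.* Multilinearity of the determinant gives
$$\det(M+D)=\sum_\alpha\det M_{\alpha\alpha}\prod_{i\notin\alpha}D_i .$$
All terms are positive, so $p^\mu(x)$ is a probability vector. Differentiating this identity with respect to the entries of $M$ yields $(M+D)^{-1}=-V(p^\mu(x))$. Differentiating (2) with respect to $s$ shows that the Jacobian is $-(M+D)^{-1}$. This proves (a).

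For $i\notin\alpha$, the ratio $p^\mu_\alpha/p^\mu_{\alpha\cup\{i\}}$ is a ratio of principal minors times $D_i=\mu^2/y_{\mu,i}^2=w_{\mu,i}^2/\mu^2$. Summing over $\alpha$ gives (b). Part (c) follows from (b) and Proposition 3.1. $\square$

**Definition 3.3.** A profile is a *smoothable equilibrium* of $\mathcal G$ if it is a weak limit of global Nash equilibria of $\mathcal G_{\mu_k}$ for some sequence $\mu_k\downarrow0$.

**Proposition 3.4.** *Smoothable equilibria exist, and each is a global Nash equilibrium of $\mathcal G$.*

*Proof.* Existence follows from Proposition 2.1 and the compactness of $\prod_\nu\mathcal P(X^\nu)$. By Proposition 3.1, the smoothed costs converge uniformly on $X$. Hence the equilibrium inequalities pass to the limit. $\square$

## 4 Near Purity of Global Nash Equilibria

We make the following assumption in this section.

**(A)** For each $\nu$ there is $\sigma_\nu>0$ such that, for every regime $\alpha$ and every $x^{-\nu}$, the function $x^\nu\mapsto\theta_\nu(x,V_\alpha s(x))$ is strongly convex on $X^\nu$ with modulus $\sigma_\nu$.

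Assumption (A) allows concave kinks of any size. Define

$$L_\nu=\frac12\max_{x\in X,\ \alpha,\beta}\|K_\nu^T(V_\alpha-V_\beta)^T\nabla_y\theta_\nu(x,y(x))\|,\qquad R_\nu=\frac{L_\nu}{\sigma_\nu},$$

and measure the randomization in a profile by

$$\mathcal D(\pi)=\sum_{\nu:\,R_\nu>0}\frac{\operatorname{Var}(x^\nu)}{R_\nu^2}.$$

We first bound this quantity for all equilibria.

**Theorem 4.1.** *Assume (A), and let $\pi$ be a global Nash equilibrium of $\mathcal G$. Then every player with $R_\nu=0$ is pure, and*
$$\mathcal D(\pi)\le\tau^2\le m^24^{m-1}.$$

*Proof.* Let the linear functionals $\ell_1,\dots,\ell_\tau$ define the facet hyperplanes. Let $a$ and $a'=a+d$ be distinct best responses of player $\nu$. For fixed $x^{-\nu}$, put
$$\psi(t)=\Theta_\nu(a+td,x^{-\nu}),\qquad s_t=s(a+td,x^{-\nu}),\qquad 0\le t\le1 .$$
Say that hyperplane $h$ is *crossed* if $\ell_h(s_0)\ell_h(s_1)<0$, and let $Z$ be the number of crossed hyperplanes.

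The crossing times divide $(0,1)$ into intervals on which every $\ell_h(s_t)$ has constant sign, possibly zero. On each interval, $s_t$ stays in one cone, so $\psi'$ increases at rate at least $\sigma_\nu\|d\|^2$ by (A). At a crossing time, $\psi'$ jumps by at most $2L_\nu\|d\|$ in absolute value. Therefore
$$\psi'(1-)-\psi'(0+)\ge\sigma_\nu\|d\|^2-2L_\nu\|d\|Z .$$

Both endpoints minimize $E\psi$, and $\psi$ is Lipschitz uniformly in $x^{-\nu}$. Dominated convergence gives $E\psi'(1-)\le0\le E\psi'(0+)$. Hence
$$\|a-a'\|\le2R_\nu\,EZ.\tag{3}$$
In particular, the best response is unique if $R_\nu=0$.

Let $u_{h,\nu}(a)$ be the probability that $\ell_h(s(a,x^{-\nu}))>0$. The difference $\ell_h(s_1)-\ell_h(s_0)=\ell_h(K_\nu d)$ is not random, so the events $\{\ell_h(s_0)>0\}$ and $\{\ell_h(s_1)>0\}$ are nested. Thus $h$ is crossed with probability at most $|u_{h,\nu}(a)-u_{h,\nu}(a')|$. By (3) and the Cauchy–Schwarz inequality,
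$$\|a-a'\|^2\le4R_\nu^2\,\tau\sum_h\big(u_{h,\nu}(a)-u_{h,\nu}(a')\big)^2 .$$

Drawing $a$ and $a'$ independently from $\pi_\nu$, we obtain
$$\operatorname{Var}(x^\nu)\le4R_\nu^2\,\tau\sum_h\operatorname{Var}(u_{h,\nu}(x^\nu)).$$
Proposition 2.2(a), applied to the indicator of $\{\ell_h(s(x))>0\}$, gives $\sum_\nu\operatorname{Var}(u_{h,\nu}(x^\nu))\le1/4$ for each $h$. The result follows. $\square$

Example 6.2 shows that exponential growth really occurs. Smoothing removes it for costs of the form

$$\theta_\nu(x,y)=f_\nu(x)+(c^\nu+C_\nu x^\nu)^Ty.\tag{4}$$

Suppose $f_\nu$ is strongly convex in $x^\nu$, uniformly in $x^{-\nu}$. Then (A) holds if $C_\nu=0$, as in the quadratic model of [12, Section 6]. It also holds if $C_\nu=-K_\nu$ and $M$ is positive definite. The latter case describes producers who sell the quantities $K_\nu x^\nu$ at market clearing prices $y$.

**Lemma 4.2.** *Assume (A) and (4). Let $\pi$ be a global Nash equilibrium of $\mathcal G_\mu$, and let $P=Ep^\mu(x)$. Then $\mathcal D(\pi)\le2\operatorname{Ent}(P)$.*

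*Proof.* Draw $x$ from $\pi$, and then draw a regime $A$ from $p^\mu(x)$. The law of $A$ is $P$, and its conditional law given $x^\nu=a$ is $P_\nu(a)=E_ap^\mu(x)$.

Fix $\nu$. By Lemma 3.2(a), the gradient of the player's expected cost at $a$ is $F(a)+\eta(a)$, where
$$\begin{aligned}F(a)&=E_a\nabla_{x^\nu}f_\nu(x)+C_\nu^TE_ay_\mu(x)+K_\nu^TV(P)^T(c^\nu+C_\nu a),\\ \eta(a)&=K_\nu^T\big(V(P_\nu(a))-V(P)\big)^T(c^\nu+C_\nu a).\end{aligned}$$
The vector $P_\nu(a)-P$ is $\operatorname{tv}(P_\nu(a),P)$ times a difference of two probability vectors. Hence
$$\|\eta(a)\|\le2L_\nu\operatorname{tv}(P_\nu(a),P).\tag{5}$$

We claim that $F$ is strongly monotone. Let $a,a'\in X^\nu$ and $d=a-a'$. Integration along the segment gives
$$E_ay_\mu(x)-E_{a'}y_\mu(x)=V(Q)K_\nu d,\qquad Q=\int_0^1P_\nu(a'+td)\,dt .$$
Consequently $d^T(F(a)-F(a'))$ equals
$$\sum_\alpha\frac{P_\alpha+Q_\alpha}{2}\,E\Big[d^T\big(\nabla_{x^\nu}f_\nu(a,x^{-\nu})-\nabla_{x^\nu}f_\nu(a',x^{-\nu})\big)+2(C_\nu d)^TV_\alpha K_\nu d\Big].$$
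By (A), each bracket is at least $\sigma_\nu\|d\|^2$. This proves the claim.

Since $F$ is continuous, there is $\hat a\in X^\nu$ with $F(\hat a)^T(a-\hat a)\ge0$ for all $a\in X^\nu$ [7]. Any best response $a$ satisfies $(F(a)+\eta(a))^T(\hat a-a)\ge0$. Adding these inequalities gives $\sigma_\nu\|a-\hat a\|\le\|\eta(a)\|$. By (5),
$$\operatorname{Var}(x^\nu)\le E\|x^\nu-\hat a\|^2\le4R_\nu^2\,E\operatorname{tv}(P_\nu(x^\nu),P)^2 .$$
The random regime $A$ is the same for all players, so Proposition 2.2(b) completes the proof. $\square$

Call an index $i$ *contested* under $\pi$ unless $y_i(x)>0$ almost surely or $w_i(x)>0$ almost surely. We can now state the main result.

**Theorem 4.3.** *Assume (A) and (4). Every smoothable equilibrium $\pi$ with $m_0$ contested indices satisfies*
$$\mathcal D(\pi)\le(2\ln2)\,m_0\le(2\ln2)\,m .$$
*In particular, $\mathcal G$ has a global Nash equilibrium in which, for every $\varepsilon>0$, at most $(2\ln2)m/\varepsilon^2$ players have $\operatorname{Var}(x^\nu)>\varepsilon^2R_\nu^2$.*

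*Proof.* Let $\pi^k\to\pi$ be equilibria of $\mathcal G_{\mu_k}$ with $\mu_k\downarrow0$. Let $A_k$ be the random regime of Lemma 4.2. Its entropy is at most the sum of the entropies of the indicators of the events $\{i\in A_k\}$. Each of these is at most $\ln2$.

Suppose $y_i(x)>0$ almost surely under $\pi$. For $\delta>0$ and large $k$, Proposition 3.1 and Lemma 3.2(b) give
$$\Pr(i\notin A_k)\le\pi^k\{y_i(x)\le\delta\}+4\Gamma\mu_k^2/\delta^2 .$$
The set in braces is closed, so the upper limit of the right-hand side is at most $\pi\{y_i(x)\le\delta\}$. Letting $\delta\downarrow0$ shows that the entropy of the $i$th indicator tends to zero. The same argument applies if $w_i(x)>0$ almost surely.

Variances are weakly continuous on compact sets, so Lemma 4.2 gives the bound. The last assertion follows from Proposition 3.4 and Theorem 4.1. $\square$

The number of players who randomize at all cannot be bounded in terms of $m$; see Example 6.3. It can often be bounded in the absence of upper level constraints. For the rest of this section, let $X^\nu=\mathbb R^{n_\nu}$ and

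$$\theta_\nu(x,y)=\tfrac12(x^\nu)^TH_\nu x^\nu+(x^\nu)^T(G_\nu x^{-\nu}+b^\nu)+(c^\nu)^Ty,\tag{6}$$

where $H_\nu$ is symmetric positive definite. A set $J$ of players *covers* player $\nu$ if there are numbers $\lambda_j>0$ and matrices $B_j$, indexed by a subset of $J$, such that

$$K_jB_j=K_\nu,\qquad\sum_j\lambda_jc^j=c^\nu,\qquad\sum_j\lambda_jB_j^TH_jB_j\preceq H_\nu.\tag{7}$$

**Theorem 4.4.** *Let $X^\nu=\mathbb R^{n_\nu}$ and assume (6). Suppose that the linear map $x\mapsto(H_\nu x^\nu+G_\nu x^{-\nu})_{\nu}$ is nonsingular and that $J$ covers every player outside $J$. Then $\mathcal G$ has a global Nash equilibrium in which every player outside $J$ is pure.*

*Proof.* Fix $\mu>0$. We first find a profile of $\mathcal G_\mu$ in which the players in $J$ use best responses, while the others are pure and have zero expected gradient. Let
$$\Xi^\nu=\{\xi:\|H_\nu\xi\|\le\max_\alpha\|K_\nu^TV_\alpha^Tc^\nu\|\}.$$
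Given $\omega\in\prod_\nu\mathcal P(\Xi^\nu)$ with means $\bar\xi^\nu$, let $z$ be the solution of
$$H_\nu z^\nu+G_\nu z^{-\nu}+b^\nu=H_\nu\bar\xi^\nu\qquad(\nu=1,\dots,N).$$
Let each $\nu\in J$ play $z^\nu-\bar\xi^\nu+\xi^\nu$, with $\xi^\nu$ drawn from $\omega_\nu$. Let each $\nu\notin J$ play $z^\nu$. This profile depends continuously on $\omega$ and has mean $z$.

Up to a constant, the expected cost of the action $a=z^\nu-\bar\xi^\nu+\xi$ is
$$\tfrac12\xi^TH_\nu\xi+(c^\nu)^TE_ay_\mu(x).$$
By Lemma 3.2(a), this function of $\xi$ is coercive and its minimizers lie in $\Xi^\nu$. To $\nu\in J$ assign all probability measures on these minimizers. To $\nu\notin J$ assign the point mass at $-H_\nu^{-1}K_\nu^TE[V^\mu(x)]^Tc^\nu$. This correspondence has a closed graph and nonempty convex values. By Proposition 2.3(a) it has a fixed point, which gives the required profile.

In this profile every player's expected gradient is zero. Put
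$$\rho(u)=E\big[Y_\mu(s(x)+u)-Y_\mu(s(x))-V^\mu(x)u\big].$$
If player $\nu$ translates its whole strategy by $d$, its expected cost changes by
$$\Delta_\nu(d)=\tfrac12d^TH_\nu d+(c^\nu)^T\rho(K_\nu d).$$
For $j\in J$, optimality gives $\Delta_j\ge0$. For $\nu\notin J$, (7) gives
$$\Delta_\nu(d)\ge\sum_j\lambda_j\Delta_j(B_jd)\ge0 .$$
A pure player can reach any action by a translation. Hence the profile is a global Nash equilibrium of $\mathcal G_\mu$.

The supports lie in a compact set independent of $\mu$. By Proposition 3.1, a weak limit point as $\mu\downarrow0$ is an equilibrium of $\mathcal G$. Limits of point masses are point masses. $\square$

**Corollary 4.5.** *Let $X^\nu=\mathbb R^{n_\nu}$, and assume (6) and the nonsingularity condition of Theorem 4.4. Call $(H_\nu,K_\nu,c^\nu)$ the type of player $\nu$. There is a global Nash equilibrium in which at most one player of each type randomizes. If $m=1$, there is one in which at most one player randomizes altogether.*

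*Proof.* For the first assertion, let $J$ contain one player of each type.

If $m=1$, then $y(\cdot)$ is convex. Players with $c^\nu\ge0$ or $K_\nu=0$ have strictly convex costs and never randomize; put them in $J$. For the remaining players, if any, let $k_\nu=K_\nu H_\nu^{-1}K_\nu^T>0$. Add to $J$ one of them, $j$, that maximizes $|c^j|k_j$. For each other $\nu$, take $\lambda_j=c^\nu/c^j$ and $B_j=H_j^{-1}K_j^TK_\nu/k_j$. Then (7) holds, because
$$\lambda_jB_j^TH_jB_j\preceq K_\nu^TK_\nu/k_\nu\preceq H_\nu .\qquad\square$$

## 5 Convergence of Global Nash Equilibria to Stationary Nash Equilibria

We return to compact strategy sets and arbitrary continuously differentiable costs. Neither (A) nor (4) is assumed.

**Definition 5.1.** A point $x\in X$ is *jointly stationary* if there is one probability vector $P$ supported on $\mathcal A(x)$ such that, for every $\nu$ and every $a\in X^\nu$,
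$$\big(\nabla_{x^\nu}\theta_\nu(x,y(x))+K_\nu^TV(P)^T\nabla_y\theta_\nu(x,y(x))\big)^T(a-x^\nu)\ge0 .$$

Under strict complementarity, this is the B-stationarity of [12]. At a kink, it requires all players to use the same generalized Jacobian of $Y$.

Fix a splitting
$$\theta_\nu(x,y)=\varphi_\nu(x^\nu)+h_\nu(x,y),$$
where the private cost $\varphi_\nu$ is continuously differentiable and strongly convex. Such a splitting always exists, since no convexity is required of $h_\nu$. Define
$$\Pi_\nu(u)=\arg\min_{a\in X^\nu}\{\varphi_\nu(a)+u^Ta\},\qquad g_\nu(x,y,V)=\nabla_{x^\nu}h_\nu(x,y)+K_\nu^TV^T\nabla_yh_\nu(x,y).$$
Write $\Pi$ and $g$ for the corresponding tuples. The map $\Pi$ is Lipschitz continuous, and $g$ is affine in $V$.

The inequalities in Definition 5.1 say that $x=\Pi(g(x,y(x),V(P)))$. Likewise, the pure stationary Nash equilibria of $\mathcal G_\mu$, which the method of [12] computes, are the fixed points of
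$$\Phi_\mu(x)=\Pi\big(g(x,y_\mu(x),V^\mu(x))\big).$$

**Proposition 5.2.** *If $x^k=\Phi_{\mu_k}(x^k)$, $\mu_k\downarrow0$ and $x^k\to x^*$, then $x^*$ is jointly stationary.*

*Proof.* Along a subsequence, $p^{\mu_k}(x^k)$ converges to some $P$. By Lemma 3.2(c), $P$ is supported on $\mathcal A(x^*)$. Now pass to the limit in the fixed point equation. $\square$

The *replica* $\mathcal G^r$ has $r$ copies of each player. Copy $(\nu,j)$ chooses $x^{\nu,j}\in X^\nu$ and pays
$$\varphi_\nu(x^{\nu,j})+r\,h_\nu(\bar x,y(\bar x)),\qquad\text{where }\bar x^\nu=\frac1r\sum_{j=1}^rx^{\nu,j}.$$
This is again a problem of the form (1), with smoothed games $\mathcal G^r_\mu$. Since $Y$ is positively homogeneous,
$$r\,y(\bar x)=Y\Big(rq+\sum_{\nu,j}K_\nu x^{\nu,j}\Big).$$
Thus, for costs such as (6), each copy faces kinks of the same size as the original player does. We call $z=E\bar x\in X$ the *mean* of a profile of the replica.

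Two facts will be used repeatedly. First, a best response $a$ of a copy of $\nu$ in $\mathcal G^r_\mu$ satisfies the first-order condition
$$a=\Pi_\nu\big(E_a\,g_\nu(\bar x,y_\mu(\bar x),V^\mu(\bar x))\big).\tag{8}$$
Second, independence gives, for every copy and every action $a$,
$$E_a\|\bar x-z\|^2\le2(\operatorname{diam}X)^2/r.\tag{9}$$

**Lemma 5.3.** *Let $r_k\to\infty$ and $\mu_k\to0$. Let $\pi^k$ be global Nash equilibria of $\mathcal G^{r_k}_{\mu_k}$ whose means converge to $x^*$. Then $x^*$ is jointly stationary, and under $\pi^k$,*
$$\frac1{r_k}\sum_{\nu,j}E\|x^{\nu,j}-x^{*,\nu}\|^2\to0.\tag{10}$$

*Proof.* Under $\pi^k$, draw a regime from $p^{\mu_k}(\bar x)$. Let $P^k$ be its law and $P^k_{\nu,j}(a)$ its conditional law given $x^{\nu,j}=a$. It suffices to treat subsequences along which $P^k$ converges, say to $P$. By (9), $\bar x\to x^*$ in probability, so Lemma 3.2(c) shows that $P$ is supported on $\mathcal A(x^*)$. Put
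$$\hat x=\Pi\big(g(x^*,y(x^*),V(P))\big).$$

By (9), Proposition 3.1 and the uniform continuity of $g$ on compact sets, the argument of $\Pi_\nu$ in (8) equals
$$g_\nu\big(x^*,y(x^*),V(P^k_{\nu,j}(a))\big)+o(1),$$
uniformly in the copy and in $a$. Hence every best response satisfies
$$\|a-\hat x^\nu\|\le\Lambda\operatorname{tv}(P^k_{\nu,j}(a),P^k)+o(1),$$
with a constant $\Lambda$ independent of $k$. Proposition 2.2(b), applied to all copies, gives
$$\frac1{r_k}\sum_{\nu,j}E\|x^{\nu,j}-\hat x^\nu\|^2\le\frac{\Lambda^2m\ln2}{r_k}+o(1).$$
The means therefore converge to $\hat x$. Thus $x^*=\hat x$, which proves both assertions. $\square$

Call a relatively open set $U\subseteq X$ *isolating* if $\partial U$ contains no jointly stationary point. By Propositions 5.2 and 2.3(b), $\operatorname{ind}(\Phi_\mu,U)$ is then defined and constant for all small $\mu$. We denote it by $\operatorname{ind}(U)$. It is determined by the pure stationary equilibria of the smoothed original game. If finitely many disjoint isolating sets cover the jointly stationary points, their indices sum to 1.

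**Theorem 5.4.** *Let the strategy sets be compact and convex, let the costs be continuously differentiable, and fix a splitting as above.*

(a) *Let $\pi^k$ be smoothable equilibria of $\mathcal G^{r_k}$, where $r_k\to\infty$, whose means converge to $x^*$. Then $x^*$ is jointly stationary and (10) holds.*

(b) *Let $U$ be isolating with $\operatorname{ind}(U)\ne0$. For every sufficiently large $r$, the replica $\mathcal G^r$ has a smoothable equilibrium with mean in $U$.*

*Proof.* (a) Choose $\mu_k\le1/k$ and an equilibrium of $\mathcal G^{r_k}_{\mu_k}$ in which each copy's first and second moments are within $1/k$ of those under $\pi^k$. Then apply Lemma 5.3.

(b) By Proposition 5.2, Lemma 5.3 and the compactness of $\partial U$, there are $\bar\mu>0$ and $\bar r$ with the following property. For $\mu\le\bar\mu$ and $r\ge\bar r$, the set $\partial U$ contains no fixed point of $\Phi_\mu$ and no mean of an equilibrium of $\mathcal G^r_\mu$.

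Let $\Omega=\prod_\nu\mathcal P(X^\nu)$. Let $e:\Omega\to X$ take means, let $\iota:X\to\Omega$ form point masses, and put $W=e^{-1}(U)$. Note that $\partial W\subseteq e^{-1}(\partial U)$.

For $\omega\in\Omega$, let all copies of each player $\nu$ use $\omega_\nu$. Let $F^r_\mu(\omega)\subseteq\Omega$ consist of the tuples whose $\nu$th component is supported on the best responses of a copy of $\nu$. This correspondence has nonempty convex values and a closed graph jointly in $(\mu,\omega)$. Its fixed points are equilibria of $\mathcal G^r_\mu$. Hence, for $r\ge\bar r$, the index $\operatorname{ind}(F^r_\mu,W)$ is constant on $0<\mu\le\bar\mu$.

We compute it at $\bar\mu$. There the integrand in (8) is a uniformly continuous function of $\bar x$ that does not depend on $r$. By (9),
$$\sup\big\{\|e(\omega')-\Phi_{\bar\mu}(e(\omega))\|:\ \omega\in\Omega,\ \omega'\in F^r_{\bar\mu}(\omega)\big\}\to0\qquad(r\to\infty).$$
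On the other hand, $\|z-\Phi_{\bar\mu}(z)\|$ is bounded away from zero on $\partial U$. Since $e$ is affine, for large $r$ the homotopy
$$tF^r_{\bar\mu}+(1-t)\,\iota\circ\Phi_{\bar\mu}\circ e,\qquad0\le t\le1,$$
has no fixed point on $\partial W$. Proposition 2.3(b) and (c) give
$$\operatorname{ind}(F^r_{\bar\mu},W)=\operatorname{ind}(\iota\circ\Phi_{\bar\mu}\circ e,W)=\operatorname{ind}(\Phi_{\bar\mu},U)\ne0 .$$

For such $r$, every $\mathcal G^r_\mu$ with $\mu\le\bar\mu$ has an equilibrium with mean in $U$. Letting $\mu\downarrow0$ yields a smoothable equilibrium with mean in the closure of $U$. By (a), this mean is not on $\partial U$ when $r$ is large. $\square$

**Corollary 5.5.** *Let $x^*$ be the only jointly stationary point in an isolating set of nonzero index; for instance, let it be the only one in $X$. Then $x^*$ is a limit of pure stationary equilibria of $\mathcal G_\mu$ as $\mu\downarrow0$. It is also a limit, in the sense of (10), of exact global Nash equilibria of $\mathcal G^r$ as $r\to\infty$.*

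*Proof.* The first assertion follows from Propositions 2.3(a) and 5.2. The second follows from Theorem 5.4 and Proposition 3.4. $\square$

## 6 Examples

All three examples satisfy (A) and (4). We write $t_+=\max\{t,0\}$.

**Example 6.1** (The bound must be at least $m$). Let $N=2$, $X^1=X^2=[-2,2]$ and $y=(x^1-x^2)_+$, so that $m=1$. Put $v=2y-x^1+x^2=|x^1-x^2|$ and
$$\theta_1=\tfrac12(x^1)^2-v,\qquad\theta_2=\tfrac12(x^2)^2+2v .$$
Then $R_1=1$.

Player 2 has a strictly convex cost and so plays a point $t$. Player 1's best response is $-1$ if $t>0$ and $1$ if $t<0$; both are optimal if $t=0$. Player 2 answers either of these pure actions by matching it. Hence $t=0$ in equilibrium, and optimality of $t=0$ forces player 1 to choose $\pm1$ with equal probabilities.

The unique equilibrium has $\mathcal D=1$, so Theorem 4.1 is sharp for $m=1$. Taking $m$ separate copies of the game gives $M=I$ and a unique equilibrium with $\mathcal D=m$.

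In the two-player game, a jointly stationary point has the form $(\zeta,2\zeta)$, where $\zeta$ is a subgradient of $|\cdot|$ at $-\zeta$. Thus the origin is the only one. It is a strict local maximum of player 1's cost in $x^1$. Nevertheless, by Corollary 5.5, it is a limit of exact global equilibria of the replicas.

**Example 6.2** (Smoothing is needed). Let $k\ge2$, $m=k+2$, $N=2^{2k-3}$, $X^\nu=[-1,1]$ and $S=\sum_\nu x^\nu$. Define
$$y'=(S+2^{k-1})_+,\qquad y''=(S-2^{k-1})_+,\qquad v_0=y'-y'',$$
$$y_i=(v_{i-1}-2^{k-i})_+,\qquad v_i=v_{i-1}-2y_i\qquad(i=1,\dots,k).$$
This is a complementarity problem with a unit lower triangular matrix, of the kind used in [17].

Step $i$ folds the interval $[0,2^{k-i+1}]$ in half. Hence $v_k=\operatorname{dist}(S,2\mathbb Z)$ for $|S|\le2^{k-1}$, and $v_k=0$ otherwise. Let $\theta_\nu=\frac12(x^\nu)^2+2v_k$. In every regime the slope of $v_k$ in $S$ is $0$ or $\pm1$, so $R_\nu=2$.

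Let all players choose $\pm1$ with equal probabilities. The sum of a player's rivals is odd. By Chebyshev's inequality, its absolute value is below $2^{k-1}$ with some probability $p\ge1/2$. The expected cost of action $a$ is $\frac12a^2+2p(1-|a|)$, which is minimized at $\pm1$.

The profile is therefore an equilibrium, and $\mathcal D=N/4=2^{-9}4^m$. So the exponential rate in Theorem 4.1 is exact. By Theorem 4.3, this equilibrium is not smoothable when $m\ge7$.

**Example 6.3** (Many players may have to randomize a little). Let $m=1$, $N=2k$ and $\varepsilon=1/(16k)$. For $j=1,\dots,k$, a producer chooses $u_j\in[0,1]$ and a regulator chooses $t_j\in[0,2]$. With $y=(\sum_ju_j-\frac12)_+$, their respective costs are
$$\tfrac\varepsilon2u_j^2+t_ju_j-y\qquad\text{and}\qquad\tfrac\varepsilon2t_j^2-t_ju_j .$$

In equilibrium, $t_j=\min\{2,Eu_j/\varepsilon\}$. The value $t_j=2$ would force $u_j=0$, so $Eu_j<2\varepsilon$. By Markov's inequality, $\sum_{i\ne j}u_i\le1/4$ with probability at least $1/2$.

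Suppose producer $j$ plays a point $a$, necessarily less than $1/8$. If $a=0$, then $t_j=0$ and moving to 1 gains at least $(1-\varepsilon)/2$. If $a>0$, let the producer instead play 1 with probability $a$ and 0 otherwise. Its private costs rise by at most $\varepsilon a/2$. By convexity, the conditional mean of $y$ given the rivals does not fall, and on the event above it rises by at least $a/2$. The net gain is at least $a/4-\varepsilon a/2>0$.

Thus all $k$ producers randomize in every equilibrium, although they have the same type. Corollary 4.5 therefore fails under upper level constraints.

## 7 Conclusions

For piecewise strongly convex EPECs with a shared P-matrix complementarity constraint, the total randomization in a global equilibrium is bounded in terms of the size of the lower level problem alone. For costs of the form (4), smoothing selects equilibria for which the bound is linear in that size. Under replication, the selected equilibria become pure and jointly stationary. This gives the stationary points found by smoothing a meaning in terms of optimal play.

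Some questions remain. The best constant in Theorem 4.3 lies between $1$ and $2\ln2$. When the jointly stationary points form a continuum, Theorem 5.4 does not say which of them is approached. Our results also do not provide an efficient algorithm for computing the mixed equilibria.

## References

[1] Al-Najjar, N.I., Smorodinsky, R.: Pivotal players and the characterization of influence. *J. Econ. Theory* **92**, 318-342 (2000)

[2] Azrieli, Y., Shmaya, E.: Lipschitz games. *Math. Oper. Res.* **38**, 350-357 (2013)

[3] Carvalho, M., Dragotto, G., Feijoo, F., Lodi, A., Sankaranarayanan, S.: When Nash meets Stackelberg. arXiv:1910.06452

[4] Chen, X., Fukushima, M.: A smoothing method for a mathematical program with P-matrix linear complementarity constraints. *Comput. Optim. Appl.* **27**, 223-246 (2004)

[5] Cottle, R.W., Pang, J.S., Stone, R.E.: *The Linear Complementarity Problem*. Academic Press, New York (1992)

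[6] Cover, T.M., Thomas, J.A.: *Elements of Information Theory*, 2nd edn. Wiley, Hoboken (2006)

[7] Facchinei, F., Pang, J.S.: *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York (2003)

[8] Fudenberg, D., Levine, D., Pesendorfer, W.: When are nonanonymous players negligible? *J. Econ. Theory* **79**, 46-71 (1998)

[9] Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* **3**, 170-174 (1952)

[10] Herty, M., Steffensen, S., Thünen, A.: Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941

[11] Hori, A., Tsuyuguchi, D., Fukuda, E.H.: A method for multi-leader-multi-follower games by smoothing the followers' response function. arXiv:2311.18601

[12] Hu, M., Fukushima, M.: Smoothing approach to Nash equilibrium formulations for a class of equilibrium problems with shared complementarity constraints. *Comput. Optim. Appl.* **52**, 415-437 (2012)

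[13] Hu, X., Ralph, D.: Using EPECs to model bilevel games in restructured electricity markets with locational prices. *Oper. Res.* **55**, 809-827 (2007)

[14] Kulkarni, A.A., Shanbhag, U.V.: An existence result for hierarchical Stackelberg v/s Stackelberg games. arXiv:1401.0186

[15] Liu, K., Oudjane, N., Wan, C.: Approximate Nash equilibria in large nonconvex aggregative games. arXiv:2011.12604

[16] McLennan, A.: *Advanced Fixed Point Theory for Economics*. Springer, Singapore (2018)

[17] Murty, K.G.: Computational complexity of complementary pivot methods. *Math. Program. Stud.* **7**, 61-73 (1978)

[18] Novshek, W., Sonnenschein, H.: Cournot and Walras equilibrium. *J. Econ. Theory* **19**, 223-266 (1978)

[19] Pang, J.S., Fukushima, M.: Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. *Comput. Manage. Sci.* **2**, 21-56 (2005)

[20] Pfrommer, D., Padmanabhan, S., Ahn, K., Umenberger, J., Marcucci, T., Mhammedi, Z., Jadbabaie, A.: On the sample complexity of imitation learning for smoothed model predictive control. arXiv:2306.01914

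[21] Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. *Econometrica* **37**, 25-38 (1969)

[22] Sugaya, T., Wolitzky, A.: Repeated games with many players. Working paper
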